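# Mixed Semi-Supervised Generalized Linear Regression without the Quadratic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuval and Rosset showed that mixing a supervised and a semi-supervised estimator of a generalized linear model (GLM) lowers a quadratic approximation of the predictive error. Their theorem uses a known covariate distribution and an oracle mixing ratio. We prove that mixing lowers the exact predictive error when the dimension is proportional to the number of labels. The result covers a general class of increasing links, allows dependent non-Gaussian covariates and a misspecified model, and needs only an unlabeled sample whose size is a fixed fraction of the labeled one. The optimal ratio has a closed form that involves no estimate of the noise or the signal, and the gain stays bounded away from zero. We also obtain the entire error curves of linear mixing and loss mixing, and prove that the second mechanism is the better one. For nonlinear links our semi-supervised estimator differs from the original one. A change is necessary: in a well-specified GLM with Gaussian covariates, the original linear mixture can increase the exact error at every positive mixing ratio.

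**MSC:** Primary 62J12; secondary 62F12, 60B20.

**Keywords:** Semi-supervised regression, generalized linear model, proportional asymptotics, leave-one-out analysis.

## 1. Introduction

Covariates are often cheap while responses are expensive, and semi-supervised learning (SSL) tries to turn the surplus covariates into better predictions. For parametric regression in fixed dimension, the first-order theory is well understood. Unlabeled data can reduce the asymptotic variance under misspecification [2, 6], but not when the model is correct [18].

The picture changes when the dimension is comparable to the sample size. Yuval and Rosset [21] compared the supervised GLM estimator with a semi-supervised one, and in [22] they mixed the two with a ratio $\alpha$. Their main result [22, Theorem 2.1] says that the best ratio is positive and gives formulas for the ratio and the gain. For a nonlinear link, this theorem concerns a surrogate error, obtained by replacing the training and test losses with quadratic expansions. Their asymptotic results and their guarantee for an estimated ratio are confined to the linear model, and the latter assumes a known signal strength. Their comparison of linear mixing with loss mixing rests on a further cubic approximation, and is left as a conjecture for GLMs.

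A related line of work mixes a fitted model with a student trained on its predictions. Sharp results are available for ridge regression [8, 9, 12]. The closest to our setting is that of Dang, Patil and Rinaldo [9], who use fresh unlabeled covariates and tune the ratio on an additional labeled sample. They also show that mixing can help in binary logistic regression. Penalties based on the population covariance have been studied for high-dimensional GLMs by the cavity method [13]. We know of no earlier result that guarantees a gain from mixing in the exact error for general links.

In this paper we prove such a guarantee. The idea is to apply the semi-supervised estimator of the *linear* model to the fitted linear predictors of the GLM. The resulting correction removes pure noise: asymptotically, the supervised prediction is distributed as the mixed prediction plus an independent Gaussian variable. We compute the variance of this variable from the data, for every mixing ratio and for both mechanisms. This yields the optimal ratios, a non-vanishing gain, and the ordering of the two mechanisms.

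The mixing framework is due to [22]. Our proofs use the leave-one-out method of El Karoui and coauthors [10, 11], which was developed for logistic regression in [15, 16]. For Gaussian covariates, the scalar identities behind our mixing ratio are versions of known state equations and their observable forms [4, 15, 19]. Our contributions are the estimators, the noise-removal identity, and its consequences for general links and designs.

### 1.1. Setup and notations

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, collected in $(X,Y)$. We also observe $m$ independent unlabeled covariates from the same marginal distribution, collected in $Z$. Write
$$
\Sigma=\mathbb E[xx^\top]\succ0,\qquad \hat\Sigma_X=\frac{X^\top X}{n},\qquad \hat\Sigma_Z=\frac{Z^\top Z}{m},\qquad \gamma=\frac pn,\qquad \omega=\frac m{n+m},
$$
and $\|b\|_\Sigma^2=b^\top\Sigma b$. The total information setting of [22] is included as $m=\infty$, with $\hat\Sigma_Z=\Sigma$ and $\omega=1$.

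Let $g=G'$ be an increasing link function. The supervised estimator $\hat\beta$ minimizes
$$
\hat L(b)=\frac1n\sum_{i=1}^n\big[G(x_i^\top b)-y_ix_i^\top b\big].
$$
The exact predictive error of a vector $b$ is
$$
R(b)=\mathbb E_0\big[G(x_0^\top b)-y_0x_0^\top b\big],
$$
where $\mathbb E_0$ averages over a new pair $(x_0,y_0)$ with the training data fixed. Our statements about $R$ hold in probability over the training data. This is the natural form for GLMs, since the logistic estimator, for example, fails to exist with positive probability. We write "w.h.p." for "with probability tending to one."

### 1.2. Outline of the paper

Section 2 defines the mixed estimators and gives their exact error curves. Section 3 derives the optimal ratios and states our main theorem. Section 4 shows that the conclusion fails for the original linear mixture. Section 5 discusses the scope of the results. All proofs are in Appendix A.

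## 2. Mixed semi-supervised GLM under the exact error

We define the semi-supervised estimator and the linear-mixed estimator by
$$
\tilde\beta=\big[(1-\omega)\hat\Sigma_X+\omega\hat\Sigma_Z\big]^{-1}\hat\Sigma_X\hat\beta,
\qquad
\beta^{\rm lin}_\alpha=(1-\alpha)\hat\beta+\alpha\tilde\beta,\qquad \alpha\in[0,1].
\tag{1}
$$
In the linear model with $m=\infty$, we have $\tilde\beta=\Sigma^{-1}X^\top Y/n$. Apart from a centering term, this is the semi-supervised estimator of [22].

The second mechanism mixes the quadratic parts of the two least squares losses. Put $h=\gamma(1-\omega\alpha)$ and $h'=\gamma(1-\omega)\alpha$, and define the loss-mixed estimator by
$$
S_\alpha=(1-\omega\alpha)\hat\Sigma_X+\omega\alpha\,\frac{1-h}{1-h'}\,\hat\Sigma_Z,
\qquad
\beta^{\rm loss}_\alpha=S_\alpha^{-1}\hat\Sigma_X\hat\beta .
\tag{2}
$$
The factor $(1-h)/(1-h')$ keeps the systematic part of $\hat\beta$ unchanged. Both paths run from $\hat\beta$ at $\alpha=0$ to $\tilde\beta$ at $\alpha=1$.

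In the following assumptions, the link $g$ and the constant $K$ are fixed, while the distribution of $(x,y)$ may depend on $n$.

**Assumption 1.** $p/n\to\gamma_0\in(0,1)$ and $n/K\le m\le\infty$.

**Assumption 2.** The derivative $g'$ is positive and locally Lipschitz, and $g'+|g''|\le K(1+|g|)$ almost everywhere.

**Assumption 3.** For $\tilde x=\Sigma^{-1/2}x$, every $p\times p$ matrix $M$ and every $t>0$,
$$
\mathbb P\big(|\tilde x^\top M\tilde x-\operatorname{tr}M|>t\|M\|_F\big)\le 2e^{-t/K}.
$$
Moreover, $\sup_n\mathbb E|y|^r<\infty$ for every $r\ge1$, and $\inf_b\mathbb E(y-g(x^\top b))^2\ge1/K$.

**Assumption 4.** W.h.p., $\hat\beta$ exists and $\|\hat\beta\|_\Sigma\le K$.

Assumption 2 covers the identity, logistic, exponential and softplus links, as well as the ELU link used in [22].

The inequality in Assumption 3 is a weak form of the Hanson–Wright inequality. It holds when $\tilde x$ is centered and has independent uniformly sub-Gaussian coordinates [14] or the convex concentration property [1]. It is preserved when an intercept is added. The conditions on $y$ ask only for moments and for some noise, so no model for $y$ given $x$ is imposed.

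Assumption 4 says that the supervised estimator does not diverge. For large enough $K$, it follows from the other assumptions when $\inf g'>0$, by strong convexity and Lemma A.1. It also holds in logistic regression with Gaussian covariates throughout the region where the estimator asymptotically exists [5, 15].

The error curves depend on two statistics:
$$
\hat a=\hat\beta^\top\hat\Sigma_Z\hat\beta,
\qquad
\hat\alpha=\frac np\left(1-\frac{\hat\beta^\top\hat\Sigma_X\hat\beta}{\hat\beta^\top\hat\Sigma_Z\hat\beta}\right),
\tag{3}
$$
where $\hat\alpha$ is clipped to $[0,1]$. Thus $\hat\alpha$ compares the mean square of the linear predictor on the labeled points with its mean square on the unlabeled points.

**Proposition 2.1.** *Under Assumptions 1–4, there are constants $c,C>0$ such that w.h.p. $c\le\hat a\le C$ and $\hat\alpha\ge c$. For every deterministic sequence of vectors $u$ with $\|u\|_\Sigma=1$,*
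$$
\hat\alpha\le1-\frac{(u^\top\Sigma\hat\beta)^2}{\|\hat\beta\|_\Sigma^2}+o_P(1).
$$

The proof is in Appendix A.2. The statistic $\hat\alpha$ therefore stays away from $0$. It also stays away from $1$ whenever $\hat\beta$ keeps a non-vanishing correlation with some fixed direction, such as the true coefficient vector.

To $\beta_\alpha^{\rm lin}$ and $\beta_\alpha^{\rm loss}$ we attach the *removed variances*
$$
v^{\rm lin}(\alpha)=\hat a\,\frac{\gamma\omega\,\alpha(2\hat\alpha-\alpha)}{1-\gamma+\gamma\omega},
\qquad
v^{\rm loss}(\alpha)=\hat a\,\frac{\gamma\omega\,\alpha(2\hat\alpha-\alpha)}{1-\gamma+\gamma\omega\,\alpha(2-\alpha)}.
\tag{4}
$$
For $v\ge0$, let $R(b;v)$ be the predictive error of the randomized linear predictor $x_0^\top b+\sqrt v\,W$, where $W\sim N(0,1)$ is independent of everything else. The next theorem explains the name of the quantities in (4).

**Theorem 2.1.** *Suppose that Assumptions 1–4 hold. Let $b$ and $b'$ range over the estimators $\beta^{\rm lin}_\alpha,\beta^{\rm loss}_\alpha$, $\alpha\in[0,1]$, and let $v$ and $v'$ be their removed variances. Uniformly over all pairs with $v\ge v'$,*
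$$
R(b')=R(b;\,v-v')+o_P(1).
\tag{5}
$$
*The same holds if the test loss $G(u)-yu$ is replaced by any continuous function of $(u,y)$ bounded in absolute value by $C(1+|y|)^Ce^{C|u|}$.*

The proof is in Appendix A.3. Taking $b'=\hat\beta$ and $v'=0$ shows that the supervised estimator predicts like a mixed estimator with added independent noise. The link and the data distribution enter (4) only through $\hat a$ and $\hat\alpha$.

## 3. Choosing the mixing ratio

Independent centered noise increases a convex loss. By Theorem 2.1, the best ratio on each path is therefore the one that maximizes the removed variance. For linear mixing this is $\hat\alpha$. For loss mixing it is the root $\tilde\alpha\in[0,\hat\alpha]$ of
$$
\gamma\omega(1-\hat\alpha)\,\alpha^2=(1-\gamma)(\hat\alpha-\alpha).
\tag{6}
$$
The following theorem is our main result.

**Theorem 3.1.** *Under Assumptions 1–4, there is a constant $c>0$ such that the following hold.*

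*(i) Uniformly in $\alpha\in[0,1]$,*
$$
R(\beta^{\rm lin}_\alpha)\ge R(\beta^{\rm lin}_{\hat\alpha})+c(\alpha-\hat\alpha)^2-o_P(1).
$$
*In particular, the ratio that minimizes the exact error equals $\hat\alpha+o_P(1)$.*

*(ii) W.h.p.,*
$$
R(\beta^{\rm lin}_{\hat\alpha})\le R(\hat\beta)-c .
$$

*(iii) The loss-mixed estimator satisfies*
$$
R(\beta^{\rm loss}_{\tilde\alpha})=\min_{\alpha\in[0,1]}R(\beta^{\rm loss}_\alpha)+o_P(1),
\qquad
R(\beta^{\rm loss}_{\hat\alpha})\le R(\beta^{\rm lin}_{\hat\alpha})-c(1-\hat\alpha)^2+o_P(1).
$$

The proof is in Appendix A.4. Parts (i) and (ii) give the conclusion of [22, Theorem 2.1] for the exact error, with a finite unlabeled sample and a ratio computed from the data. Together with part (iii) they give, up to $o_P(1)$ terms,
$$
R(\beta^{\rm loss}_{\tilde\alpha})\le R(\beta^{\rm loss}_{\hat\alpha})\le R(\beta^{\rm lin}_{\hat\alpha})\le R(\hat\beta)-c .
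$$
For the estimators (1) and (2), this is the ordering that [22] anticipated for GLMs. By the last statement of Theorem 2.1, the same ratios are asymptotically optimal on their paths for every test loss covered there that is convex in $u$.

As a check, consider the Gaussian linear model with $\|\beta\|_\Sigma^2\to\tau^2$ and noise variance $\sigma^2$. There $\hat\beta^\top\hat\Sigma_X\hat\beta\to\tau^2+\gamma_0\sigma^2$ and $\hat a\to\tau^2+\gamma_0\sigma^2/(1-\gamma_0)$. Hence
$$
\hat\alpha\to\frac{\gamma_0\sigma^2}{(1-\gamma_0)\tau^2+\gamma_0\sigma^2},
$$
which is the limiting oracle ratio of [22, Proposition 5.1]. This limit does not depend on $m$. The amount of unlabeled data affects only the size of the gain.

## 4. Challenging the quadratic approximation

The semi-supervised estimator of [21, 22] is
$$
\breve\beta=\arg\min_b\Big\{\mathbb E\,G(x^\top b)-\mathbb E[x^\top b]\,\overline Y-\widehat{\mathbb Cov}(Xb,Y)\Big\},
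$$
where $\widehat{\mathbb Cov}$ is the empirical covariance with divisor $n$. The corresponding mixture is $\dot\beta_\alpha=(1-\alpha)\hat\beta+\alpha\breve\beta$. The next proposition shows that Theorem 3.1 is false for $\dot\beta_\alpha$.

**Proposition 4.1.** *Let $p/n\to\gamma_0\in(0,1)$, $g(u)=u+u^3$ and $x\sim N(0,I_p)$. Let $y$ be independent of $x$, equal to $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each and to $0$ otherwise. For every sufficiently small fixed $\epsilon>0$, w.h.p.*
$$
R(\dot\beta_\alpha)\ge R(\hat\beta)+\alpha\,\epsilon^{1/3}/5\qquad\text{for all }\alpha\in[0,1].
$$
*For all large $n$, also $\mathbb E R(\dot\beta_\alpha)>\mathbb E R(\hat\beta)$ for every $\alpha\in(0,1]$.*

The proof is in Appendix A.5. This model is a GLM in the sense of [22], with $\beta=0$ and $\sigma^2=1$. Its surrogate bias vanishes, so the surrogate error of [22] is strictly decreasing on $[0,1]$, whereas the exact error is smallest at $\alpha=0$. The model satisfies Assumptions 1–4, so the estimators (1) and (2) do improve on $\hat\beta$.

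## 5. Discussion

Mixing improves the exact predictive error of a GLM when the unlabeled data act on the fitted linear predictors. The optimal ratio then needs neither a model for the response nor a validation sample.

The results have limits. They are asymptotic and require concentration of quadratic forms, whereas the surrogate theorem of [22] holds at each sample size for nearly arbitrary designs. The optimality statements concern the two mixing paths, and we do not compare these paths with every supervised regularization method. It would be interesting to treat elliptical designs, where the leverages do not concentrate and the observations would presumably have to be reweighted. Another open direction is a penalized initial estimator with $p>n$.

## Appendix A: Proofs

### A.1. Conventions and auxiliary lemmas

All estimators are equivariant under invertible linear maps of $x$, so we take $\Sigma=I$. The constants $c,C>0$ do not depend on $n$ and may change between lines. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. We use three abbreviations.

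- $U_k\prec r_n$, or $U_k=O_\prec(r_n)$, means $\max_k\|U_k\|=O_P(n^\varepsilon r_n)$ for every $\varepsilon>0$. The maximum is over all sample indices that appear.
- $U\doteq V$ means $U-V\prec n^{-1/2}$.
- $U\simeq V$ means $U-V=o_P(1)$.

Assumption 3 with $M=uu^\top$ shows that $x$ is sub-Gaussian. By [17, Theorem 5.39], the second-moment matrix $\hat\Sigma$ of $l$ independent isotropic sub-Gaussian vectors in $\mathbb R^d$ satisfies
$$
\|\hat\Sigma-I\|\le C\big(\sqrt{(d+t)/l}+(d+t)/l\big)
\tag{7}
$$
with probability at least $1-2e^{-t}$. In particular, $\|X\|\le C\sqrt n$ w.h.p.

We may assume $m\le n^2$. Otherwise, keep only $n^2$ unlabeled points, drawing them if $m=\infty$. By (7), this changes $\hat\Sigma_Z$ and $\omega$ by $o_P(1)$. Lemma A.1 and Proposition 2.1, applied to the reduced sample, then show that all quantities in (1)–(4) change by $o_P(1)$, uniformly in $\alpha$.

Denote the rows of $Z$ by $x_{n+1},\dots,x_N$, where $N=n+m$. The indices $i,j$ run over labeled observations, and $k$ runs over all observations. We write $\langle\cdot\rangle$ for the average over the labeled sample.

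A random object is *$k$-free* if it does not depend on observation $k$. Conditioning and a union bound show that, for any polynomially large collection of $k$-free matrices, w.h.p.
$$
|x_k^\top M_kx_k-\operatorname{tr}M_k|\le C\log n\,\|M_k\|_F,
\qquad
\|M_kx_k\|\le C\sqrt{\log n}\,\|M_k\|_F .
\tag{8}
$$
The second bound follows from the first applied to $M_k^\top M_k$, and it also holds for row vectors. In particular, $\max_k\|x_k\|^2\le2p$ w.h.p.

Finally, Assumption 2 gives $1+|g(u+t)|\le e^{K|t|}(1+|g(u)|)$. Hence $|G|$, $|g|$, $g'$ and $|g''|$ are at most $Ce^{K|u|}$.

**Lemma A.1.** *For every $r$ there is $c_r>0$ such that w.h.p.*
$$
\frac1n\sum_{i\notin J}g'(x_i^\top b)\,x_ix_i^\top\succeq c_rI\qquad\text{for all }\|b\|\le r,\ |J|\le2 .
$$
*W.h.p., all matrices $S_\alpha$ have their spectrum in $[c,C]$, and this remains true after the term of any one observation is deleted.*

*Proof.* We first show that, for some $\varepsilon>0$, w.h.p.
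$$
\frac1n\sum_{i\notin J}x_ix_i^\top\succeq cI\qquad\text{for all }|J|\le\varepsilon n .
\tag{9}
$$
Split the labeled sample into a first block of size $\lfloor(1+\gamma_0)n/2\rfloor$ and a second block containing the rest. Let $A_J$ and $B_J$ be the contributions of the two blocks to (9).

The Marchenko–Pastur law holds for i.i.d. isotropic vectors such that $(x^\top Mx-\operatorname{tr}M)/p\to0$ in probability whenever $\|M\|$ is bounded [3, 20]. Thus w.h.p. $A_\emptyset$ has at most $\varepsilon n$ eigenvalues below a constant $c_1=c_1(\gamma_0)>0$. By interlacing, $A_J$ has at most $2\varepsilon n$ such eigenvalues. Let $E_J$ be the span of their eigenvectors.

Condition on the first block, and apply (7) to the projections onto $E_J$ of the remaining rows of the second block. For small $\varepsilon$, outside an event of probability $2e^{-c_2n}$, we get $u^\top B_Ju\ge c_3\|u\|^2$ for all $u\in E_J$. Here $c_2$ and $c_3$ do not depend on $\varepsilon$. There are at most $(e/\varepsilon)^{\varepsilon n}$ sets $J$, so for small $\varepsilon$ this holds w.h.p. for all of them.

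Write a unit vector as $u=u_1+u_2$ with $u_1\in E_J$ and $u_2\perp E_J$. Then
$$
u^\top A_Ju\ge c_1\|u_2\|^2,\qquad (u^\top B_Ju)^{1/2}\ge\sqrt{c_3}\,\|u_1\|-C\|u_2\| .
$$
One of these lower bounds exceeds a positive constant, which proves (9).

For the first claim we discard the rows with large linear predictors, as in [16]. If $\|b\|\le r$, then $\|Xb\|^2\le Cr^2n$. So at most $\varepsilon n/2$ indices have $|x_i^\top b|>T$, for a suitable constant $T$. Now use (9) and $\min_{|u|\le T}g'(u)>0$.

For the second claim, note that $1-\gamma\le(1-h)/(1-h')\le1$. Hence $S_\alpha$ lies between $(1-\gamma)[(1-\alpha)S_0+\alpha S_1]$ and $(1-\alpha)S_0+\alpha S_1$, and the same is true after a deletion. The upper bounds follow from (7), and (9) gives the lower bound for $S_0=\hat\Sigma_X$. For the pooled matrix $S_1$, use (7) and $\|x_k\|^2/N\le2p/N$ if $N/n$ exceeds a large constant. Otherwise use $S_1\succeq(n/N)S_0$. ∎

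The next lemma is a law of large numbers for leave-one-out quantities. Let $O_k$ denote observation $k$.

**Lemma A.2.** *Let $\mathcal I$ be the labeled or the unlabeled index set, and let $u$ range over a closed convex cone in a Euclidean space. Suppose that, for $\|u\|,\|u'\|\le r$,*
$$
\|f(O,u)\|_{L^2}\le C_r,\qquad \|f(O,u)-f(O,u')\|_{L^2}\le C_r\|u-u'\| .
$$
*If $\|U\|\le C$ w.h.p., each $U_k$ is $k$-free, and $\max_k\|U_k-U\|\simeq0$, then*
$$
\frac1{|\mathcal I|}\sum_{k\in\mathcal I}f(O_k,U_k)\simeq\mathbb E_0f(O_0,U).
$$

*Proof.* Project each $U_k$ onto the ball of radius $C+1$. W.h.p. this changes nothing, and afterwards $\varepsilon_n=\max_{k,l}\|U_k-U_l\|_{L^2}\to0$.

Put $f^\circ=f-\mathbb E_0f$ and $T_k=f^\circ(O_k,U_k)$. For $l\ne k$, let $U_{kl}$ be $U_k$ with observation $l$ integrated out. This is the best $l$-free approximation to $U_k$ in $L^2$, so $\|U_k-U_{kl}\|_{L^2}\le\varepsilon_n$.

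The variable $T_{kl}=f^\circ(O_k,U_{kl})$ is $l$-free, so $\mathbb E[T_{kl}T_l]=0$. Both $U_k$ and $U_{kl}$ are $k$-free, so $\|T_k-T_{kl}\|_{L^2}\le C\varepsilon_n$. Therefore $|\mathbb E[T_kT_l]|\le C\varepsilon_n$, and the average of the $T_k$ tends to zero in $L^2$. The claim follows because $\mathbb E_0f(O_0,\cdot)$ is Lipschitz on the ball. ∎

In every application below, the conditions on $f$ follow from Hölder's inequality, the sub-Gaussianity of $x$ and the moments of $y$.

We next define leave-out fits that exist for every sample. For $|J|\le2$, let $\hat\beta_J$ be the minimizer of least norm of
$$
L_J(b)=\frac1n\sum_{i\notin J}\big[G(x_i^\top b)-y_ix_i^\top b\big]+(\|b\|-K)_+^3 .
$$
The added penalty is convex and has a Lipschitz Hessian. Comparison with $b=0$ gives $(\|\hat\beta_J\|-K)_+^3\le\|\nabla L_J(0)\|\,\|\hat\beta_J\|$. Since $\|\nabla L_J(0)\|\le\|X\|\,\|Y-g(0)\mathbf 1\|/n$, all the $\hat\beta_J$ have norm at most $C$ w.h.p.

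By Assumption 4, $\hat\beta_\emptyset=\hat\beta$ w.h.p., and we identify the two. Put
$$
\eta_i=x_i^\top\hat\beta,\qquad \xi_i=x_i^\top\hat\beta_i,\qquad e_i=y_i-g(\eta_i),
$$
$$
H=\nabla^2L_\emptyset(\hat\beta),\qquad H_i=\nabla^2L_i(\hat\beta_i),\qquad
\lambda=\frac{\operatorname{tr}H^{-1}}n,\qquad \ell_i=\frac{\lambda g'(\eta_i)}{1+\lambda g'(\eta_i)} .
$$
For $k>n$, put $\hat\beta_k=\hat\beta$, $H_k=H$, $\eta_k=\xi_k=x_k^\top\hat\beta$ and $e_k=\ell_k=0$. Outside the events of Lemma A.1, inverses are read as pseudo-inverses. W.h.p. the score equation holds:
$$
\sum_{i=1}^ne_ix_i=0 .
\tag{10}
$$

**Lemma A.3.** *W.h.p., for all $i$, we have $|\eta_i-\xi_i|\le C|e_i|$, and $g(\eta_i)$ lies between $g(\xi_i)$ and $y_i$. Moreover, $\xi_k,\eta_k,e_k\prec1$ and $\|H^{-1}-H_k^{-1}\|_*\prec\sqrt n$, and*
$$
\hat\beta-\hat\beta_k=\frac{e_k}nH_k^{-1}x_k+O_\prec(n^{-1}),\qquad \eta_k\doteq\xi_k+\lambda e_k,
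\tag{11}
$$
$$
H^{-1}x_k=(1-\ell_k)H_k^{-1}x_k+O_\prec(1),\qquad \langle\ell\rangle\doteq\gamma .
\tag{12}
$$

*Proof.* By (8), $\max_k|\xi_k|\le C\sqrt{\log n}$ w.h.p. This settles the case $k>n$.

We have $\nabla L_i(\hat\beta)=e_ix_i/n$ and $\nabla L_i(\hat\beta_i)=0$. Hence $\hat\beta-\hat\beta_i=e_i\bar H_i^{-1}x_i/n$, where $\bar H_i\succeq cI$ is the Hessian of $L_i$ averaged over the segment between the two fits. Thus $\eta_i-\xi_i=t_ie_i$ with $0\le t_i\le C$. Since $g$ is increasing, the first statement follows.

Now $g(\xi_i)\prec1$ and $y_i\prec1$, so $g(\eta_i),e_i,\eta_i\prec1$. The same argument, applied to $L_i$ and $L_{\{i,j\}}$, gives $g(x_j^\top\hat\beta_i)\prec1$ for $j\ne i$.

Let $d_i=e_iH_i^{-1}x_i/n$. Then $d_i\prec n^{-1/2}$. The vector $H_i^{-1}x_j$ is $i$-free for $j\neq i$, so (8) gives $x_j^\top d_i\prec n^{-1/2}$. By Taylor's formula and Assumption 2,
$$
\nabla L_i(\hat\beta_i+d_i)=\frac{e_ix_i}n+\frac1n\sum_{j\ne i}r_{ij}x_j+O(\|d_i\|^2),\qquad r_{ij}\prec n^{-1}.
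$$
The middle term has norm at most $n^{-1/2}\|X\|\max_j|r_{ij}|\prec n^{-1}$. Strong convexity on bounded sets gives the first part of (11).

It follows that $x_j^\top(\hat\beta-\hat\beta_i)\prec n^{-1/2}$ for $j\ne i$, and therefore
$$
H=H_i+g'(\eta_i)\,x_ix_i^\top/n+E_i,\qquad \|E_i\|\prec n^{-1/2}.
$$
The resolvent identity gives the nuclear norm bound. Together with (8), this yields $x_i^\top H_i^{-1}x_i/n\doteq\lambda$ and the second part of (11).

The Sherman–Morrison formula gives the first part of (12). Consequently $g'(\eta_i)\,x_i^\top H^{-1}x_i/n\doteq\ell_i$. W.h.p. the left sides sum to $p$, which gives the second part. ∎

Call a random vector $V$ *stable* if $\|V\|\le C$ w.h.p. and there are $k$-free vectors $V_k$ with the following property. Up to an error $O_\prec(n^{-1})$, the difference $V-V_k$ is a sum of a bounded number of terms $r_kA_kx_k/n$, where $r_k\prec1$ is a scalar and $A_k\prec1$ is a $k$-free matrix. By (11), $\hat\beta$ is stable.

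**Lemma A.4.** *Suppose that $\chi(u,y)$, its derivative $\partial_u\chi$, and the local Lipschitz constant of $\partial_u\chi$ in $u$ are bounded in absolute value by $C(1+|y|)^Ce^{C|u|}$. Put*
$$
F(b)=\mathbb E_0[x_0\,\chi(x_0^\top b,y_0)],\qquad \kappa(b)=\mathbb E_0[\partial_u\chi(x_0^\top b,y_0)] .
$$
*Then $F$ and $\kappa$ are bounded and Lipschitz on bounded sets, and every stable $V$ satisfies*
$$
F(V)-F(V_k)=\kappa(V)(V-V_k)+O_\prec(n^{-1}).
$$
*This remains true if $\chi$ depends on a $k$-free parameter, provided the bounds on $\chi$ hold uniformly w.h.p.*

*Proof.* Test against unit vectors, and use Taylor's formula and Hölder's inequality. This gives the first claim and, on bounded sets,
$$
F(b+d)-F(b)=\kappa(b)d+M(b)d+O(\|d\|^2),\qquad M(b)=\mathbb E_0[\partial_u\chi\cdot(x_0x_0^\top-I)] .
$$
For every matrix $A$, Assumption 3 and the Cauchy–Schwarz inequality give
$$
|\operatorname{tr}(AM(b))|=\big|\mathbb E_0[\partial_u\chi\cdot(x_0^\top Ax_0-\operatorname{tr}A)]\big|\le C\|A\|_F .
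$$
Thus $\|M(b)\|_F\le C$. The matrix $M(V_k)A_k$ is $k$-free, so (8) gives $M(V_k)(V-V_k)\prec n^{-1}$. Since $V-V_k\prec n^{-1/2}$, the quadratic remainder and the replacement of $\kappa(V_k)$ by $\kappa(V)$ each cost $O_\prec(n^{-1})$. ∎

### A.2. Proof of Proposition 2.1

Put $a=\|\hat\beta\|^2$ and $\Delta=\lambda^2\langle e^2\rangle$. Lemma A.2 gives $\langle\xi^2\rangle\simeq a\simeq\hat a$. By (10), $\langle e\eta\rangle=0$. Hence (11) gives
$$
\lambda\langle e\xi\rangle\simeq-\Delta,\qquad \hat\beta^\top\hat\Sigma_X\hat\beta=\langle\eta^2\rangle\simeq a-\Delta .
\tag{13}
$$
We will show that, for every deterministic unit vector $u$,
$$
\Delta\ge c\quad\text{w.h.p.},\qquad \Delta\le\gamma\big(a-(u^\top\hat\beta)^2\big)+o_P(1).
\tag{14}
$$
Together with (13) and $a\le K^2$, this proves the proposition. It also shows that the clipping in (3) is asymptotically negligible, so that
$$
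\Delta\simeq\gamma a\hat\alpha .
\tag{15}
$$

*Lower bound.* Let $B_i=1+|y_i|+|g(\xi_i)|$. By Lemma A.2 and Assumption 3, w.h.p.
$$
\langle B^4\rangle\le C,\qquad \langle(y-g(\xi))^2\rangle\ge\frac1{2K}.
$$
By Lemma A.3, $g'\le KB_i$ on the interval between $\xi_i$ and $\eta_i$. So $|y_i-g(\xi_i)|\le CB_i|e_i|$, and trivially $|y_i-g(\xi_i)|\le B_i$. Therefore
$$
\frac1{2K}\le C\langle B^2|e|\rangle\le C\langle e^2\rangle^{1/2}.
$$
Also, $\operatorname{tr}H\le2pK\langle B\rangle\le Cn$, so $\lambda\ge p^2/(n\operatorname{tr}H)\ge c$. Thus $\Delta\ge c$ w.h.p. We also note that $\lambda\le C$ and $\langle e^2\rangle\le\langle B^2\rangle\le C$ w.h.p.

*Upper bound.* For $t\ge0$, let $\phi=\phi(z,t,y)$ be the unique solution of $\phi=y-g(z+t\phi)$. The value $g(z+t\phi)$ lies between $g(z)$ and $y$, and
$$
\partial_z\phi=-\frac{g'(z+t\phi)}{1+tg'(z+t\phi)},\qquad \partial_t\phi=\phi\,\partial_z\phi .
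$$
By Assumption 2, for bounded $t$, the function $\phi$, its first derivatives in $(z,t)$, and their local Lipschitz constants are bounded by $C(1+|y|)^Ce^{C|z|}$.

Let $\lambda_i=\operatorname{tr}H_i^{-1}/n$, which is $i$-free and satisfies $\lambda_i\doteq\lambda$. We have $e_i=\phi(\eta_i-\lambda e_i,\lambda,y_i)$ exactly. Hence (11) gives
$$
e_i\doteq\phi(\xi_i,\lambda_i,y_i),\qquad \ell_i\doteq-\lambda\,\partial_z\phi(\xi_i,\lambda_i,y_i).
$$
Define
$$
\zeta=\mathbb E_0[x_0\,\phi(x_0^\top\hat\beta,\lambda,y_0)],\qquad \kappa=\mathbb E_0[\partial_z\phi(x_0^\top\hat\beta,\lambda,y_0)],
$$
and define $\zeta_i$ in the same way from $(\hat\beta_i,\lambda_i)$. Lemma A.2 and (12) give $\lambda\kappa\simeq-\gamma$.

Apply Lemma A.4 at $t=\lambda_i$, and then expand in $t$. This gives
$$
\zeta-\zeta_i=\kappa(\hat\beta-\hat\beta_i)+(\lambda-\lambda_i)\,\mathbb E_0[x_0\,\partial_t\phi(x_0^\top\hat\beta_i,\lambda_i,y_0)]+O_\prec(n^{-1}).
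$$
The last expectation is a bounded $i$-free vector. By (8) and (11), $x_i^\top(\zeta-\zeta_i)\doteq\kappa\lambda e_i$.

Let $(V,V_i)$ be one of $(u,u)$, $(\hat\beta,\hat\beta_i)$ and $(\zeta,\zeta_i)$. Lemma A.2 and (10) give
$$
V^\top\zeta\simeq\frac1n\sum_ie_i\,x_i^\top V_i=-\frac1n\sum_ie_i\,x_i^\top(V-V_i).
$$
The three choices yield
$$
u^\top\zeta\simeq0,\qquad \hat\beta^\top\zeta\simeq-\lambda\langle e^2\rangle,\qquad \|\zeta\|^2\simeq\gamma\langle e^2\rangle .
$$
Apply the Cauchy–Schwarz inequality to $\zeta$ and $\hat\beta-(u^\top\hat\beta)u$, and divide by $\langle e^2\rangle\ge c$. This proves the second part of (14). ∎

### A.3. Proof of Theorem 2.1

Fix $\alpha\in[0,1]$, and write
$$
b=\beta_\alpha^{\rm loss},\qquad s=\omega\alpha,\qquad \rho=\frac{1-h}{1-h'},\qquad Q=S_\alpha^{-1}.
$$
Then $S_\alpha=\sum_k\pi_kx_kx_k^\top$, with $\pi_k=(1-s)/n$ for $k\le n$ and $\pi_k=s\rho/m$ for $k>n$. These weights satisfy $n\pi_k\le1$ and $1-\gamma\le\sum_k\pi_k\le1$. Put $h_k=h$ for $k\le n$ and $h_k=h'$ for $k>n$.

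Let $\hat\Sigma_k$ be $\hat\Sigma_X$ with the term of observation $k$ deleted, so that $\hat\Sigma_k=\hat\Sigma_X$ for $k>n$. Define
$$
Q_k=(S_\alpha-\pi_kx_kx_k^\top)^{-1},\qquad b_k=Q_k\hat\Sigma_k\hat\beta_k,\qquad \tilde\eta_k=x_k^\top b,\qquad \tilde\xi_k=x_k^\top b_k .
$$

**Step 1: the leverages.** Let $q=\operatorname{tr}Q/n$. The matrix $Q-Q_k$ has rank at most one and bounded norm, so (8) gives $x_k^\top Q_kx_k/n\doteq q$. From $\sum_k\pi_kx_k^\top Qx_k=p$ and the Sherman–Morrison formula,
$$
\gamma\doteq\psi(q),\qquad \psi(q)=\sum_k\frac{\pi_kq}{1+n\pi_kq}.
$$
At $q_0=\gamma/(1-h)$, direct substitution gives $(1+n\pi_kq_0)^{-1}=1-h_k$. Since $\sum_k\pi_k(1-h_k)=1-h$, we get $\psi(q_0)=\gamma$. Moreover, $\psi'(q)\ge(1-\gamma)/(1+q)^2$, so $q\doteq q_0$. Therefore
$$
\frac{x_k^\top Q_kx_k}n\doteq\frac\gamma{1-h},\qquad Qx_k=\big(1-h_k+O_\prec(n^{-1/2})\big)Q_kx_k ,
\tag{16}
$$
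where the factor in parentheses is a scalar.

Let $\mu=\operatorname{tr}(H^{-1}Q)/n$ and $\nu=\operatorname{tr}(Q\hat\Sigma_XH^{-1})/n$. By (8), Lemma A.3 and (16),
$$
x_k^\top H^{-1}Qx_k/n\doteq(1-\ell_k)(1-h_k)\mu .
$$
Averaging over $k\le n$ gives $\nu\doteq(1-\gamma)(1-h)\mu$. Summing with the weights $\pi_k$ gives
$$
\lambda\doteq\big[(1-s)(1-\gamma)+s\big](1-h)\mu=(1-h)^2\mu .
$$
Hence
$$
(1-h)\nu\doteq(1-\gamma)\lambda .
\tag{17}
$$

**Step 2: the fitted values.** The equation $S_\alpha b=\hat\Sigma_X\hat\beta$ gives the exact identity
$$
b-b_k=Q_k\hat\Sigma_k(\hat\beta-\hat\beta_k)+\big(\mathbf 1_{k\le n}\,\eta_k/n-\pi_k\tilde\eta_k\big)Q_kx_k .
\tag{18}
$$
By (8) and Lemma A.3, $x_k^\top Q_k\hat\Sigma_k(\hat\beta-\hat\beta_k)\doteq\nu e_k$ and $\tilde\xi_k\prec1$. Multiply (18) by $x_k^\top$ and solve for $\tilde\eta_k$. This shows that $\tilde\eta_k\prec1$, so $b$ is stable by (11) and (18). Using (16), it also gives
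$$
\tilde\eta_k\doteq(1-h_k)(\tilde\xi_k+\nu e_k)+\mathbf 1_{k\le n}\,\gamma\eta_k .
$$
With (11) and (17), this becomes
$$
\tilde\eta_i\doteq(1-h)\tilde\xi_i+\gamma\xi_i+\lambda e_i\quad(i\le n),
\qquad
\tilde\eta_k\doteq(1-h')\tilde\xi_k\quad(k>n).
\tag{19}
$$

**Step 3: the norms.** Put $a_1=\hat\beta^\top b$ and $a_2=\|b\|^2$. By Lemma A.2, the averages of $\xi^2$, $\xi\tilde\xi$ and $\tilde\xi^2$ over either sample are $a$, $a_1$ and $a_2$, up to $o_P(1)$. By (10), $\langle e\tilde\eta\rangle=0$. Hence (11), (13) and (19) give
$$
\begin{aligned}
\langle\tilde\eta\eta\rangle&\simeq\langle\tilde\eta\xi\rangle\simeq(1-h)a_1+\gamma a-\Delta,\\
\langle\tilde\eta^2\rangle&=\langle(\tilde\eta-\lambda e)^2\rangle-\Delta\simeq(1-h)^2a_2+2\gamma(1-h)a_1+\gamma^2a-\Delta .
\end{aligned}
$$
Over the unlabeled sample, the corresponding averages are $(1-h')a_1$ and $(1-h')^2a_2$, up to $o_P(1)$. Multiplying $S_\alpha b=\hat\Sigma_X\hat\beta$ by $\hat\beta^\top$ and by $b^\top$ therefore gives
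$$
\begin{aligned}
(1-s)\langle\tilde\eta\eta\rangle+s(1-h)a_1&\simeq a-\Delta,\\
(1-s)\langle\tilde\eta^2\rangle+s(1-h)(1-h')a_2&\simeq\langle\tilde\eta\eta\rangle .
\end{aligned}
$$
Let $D_\alpha=(1-s)(1-h)+s(1-h')=1-\gamma+\gamma s(2-\alpha)$. Since $h=\gamma(1-s)$, the two relations simplify to
$$
(1-h)(a-a_1)\simeq s\Delta,\qquad D_\alpha a_2\simeq(1-\gamma+2\gamma s)a-2s\Delta .
$$
By (15), the second of these gives
$$
a-a_2\simeq\gamma sa(2\hat\alpha-\alpha)/D_\alpha\simeq v^{\rm loss}(\alpha).
$$

For $\alpha=1$ we have $b=\tilde\beta$ and $1-h=D_1$. Hence
$$
\hat\beta^\top(\hat\beta-\tilde\beta)\simeq\frac{\gamma\omega a\hat\alpha}{D_1},
\qquad
\|\tilde\beta-\hat\beta\|^2=2(a-a_1)-(a-a_2)\simeq\frac{\gamma\omega a}{D_1}.
$$
Expanding the squared norm of $\beta^{\rm lin}_\alpha$, we conclude that, for every fixed $\alpha$,
$$
\|\beta^{\rm lin}_\alpha\|^2\simeq a-v^{\rm lin}(\alpha),\qquad \|\beta^{\rm loss}_\alpha\|^2\simeq a-v^{\rm loss}(\alpha).
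\tag{20}
$$

**Step 4: an integration by parts identity.** Let $\delta=b-\hat\beta$. Then $\delta=Q\sum_kw_k\eta_kx_k$, with $w_k=s/n$ for $k\le n$ and $w_k=-s\rho/m$ for $k>n$.

Substitute (11) for $\eta_k$. The term containing $\lambda e_k$ vanishes by the score equation (10). Using $\|X\|\le C\sqrt n$ for the remainder, we obtain
$$
\delta\doteq\sum_kw_k\xi_k\,Qx_k .
$$

Suppose that $\|V\|\le C$ w.h.p., and that $V_k\doteq V$ for some $k$-free vectors $V_k$. Then $Q_kV_k\doteq QV$, because
$$
(Q_k-Q)V_k=\pi_kQx_k\,(x_k^\top Q_kV_k)\prec n^{-1/2}.
$$
By (16) and Lemma A.2,
$$
\sum_kw_k\xi_k\,V_k^\top Qx_k\simeq\big[s(1-h)-s\rho(1-h')\big]V^\top Q\hat\beta=0 .
$$
The cancellation here is the reason for the factor $\rho$ in (2). It follows that
$$
V^\top\delta\simeq\sum_kw_k\xi_k\,(V-V_k)^\top Qx_k .
\tag{21}
$$

For fixed $t\in[0,1]$, the vector $b(t)=\hat\beta+t\delta$ is stable. Take $F$ and $\kappa$ as in Lemma A.4, and apply (21) to $V=b(t)$ and to $V=F(b(t))$. We have $\sum_k|w_k|\le2$ and $\xi_kQx_k\prec\sqrt n$, so the remainder in Lemma A.4 contributes $O_\prec(n^{-1/2})$. Therefore
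$$
F(b(t))^\top\delta\simeq\kappa(b(t))\;b(t)^\top\delta .
\tag{22}
$$

**Step 5: characteristic functions.** Fix $(\theta_1,\theta_2)\in\mathbb R^2$, and let
$$
\Phi(b)=\mathbb E_0\exp\big\{\mathrm i(\theta_1x_0^\top b+\theta_2y_0)\big\}.
$$
Apply (22) to the real and imaginary parts of $\chi(u,y)=\mathrm i\theta_1e^{\mathrm i(\theta_1u+\theta_2y)}$. For this choice, $F=\nabla\Phi$ and $\kappa=-\theta_1^2\Phi$. Thus, for every $t$,
$$
\frac d{dt}\Big[\Phi(b(t))\,e^{\theta_1^2\|b(t)\|^2/2}\Big]\simeq0 .
$$
W.h.p. this derivative is bounded uniformly in $t$, so we may integrate it by dominated convergence.

Integrating over $[0,1]$ covers the loss-mixed estimators. Taking $\alpha=1$ and integrating over $[0,t]$ covers the linear-mixed estimators. Hence every estimator $b$ on either path satisfies
$$
\Phi(b)\,e^{\theta_1^2\|b\|^2/2}\simeq\Phi(\hat\beta)\,e^{\theta_1^2a/2}.
\tag{23}
$$
W.h.p., both paths and both functions in (4) are Lipschitz in $\alpha$ with bounded constants. A finite grid therefore makes (20) and (23) uniform in $\alpha$. Uniformly over the pairs in the theorem, we obtain
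$$
\Phi(b')\simeq\Phi(b)\,e^{-\theta_1^2(v-v')/2}.
\tag{24}
$$
Given the training data, the two sides of (24) are the characteristic functions of
$$
(x_0^\top b',\,y_0)\qquad\text{and}\qquad(x_0^\top b+\sqrt{v-v'}\,W,\,y_0).
$$

Every subsequence has a further subsequence along which, almost surely, (24) holds uniformly over pairs at all rational $(\theta_1,\theta_2)$, and all $\|b\|$ and $|v|$ are eventually bounded. Along it, choose any pair $(b,b')$ for each $n$. The two sequences of laws are tight, and their joint limit points coincide by (24). The test loss is continuous and has bounded second moments under these laws. Hence the difference between its two expectations tends to zero. This proves (5), uniformly over pairs, for every loss in the statement. ∎

### A.4. Proof of Theorem 3.1

Gaussian integration by parts gives
$$
\partial_vR(b;v)=\tfrac12\,\mathbb E\,g'(x_0^\top b+\sqrt v\,W).
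$$
For bounded $b$ and $v$, Chebyshev's inequality places the argument of $g'$ in a fixed compact interval with probability at least $1/2$. The derivative is therefore at least $c$. By Theorem 2.1, uniformly over pairs with $v\ge v'$,
$$
R(b')-R(b)\ge c(v-v')-o_P(1).
\tag{25}
$$

Recall that $D_\alpha=1-\gamma+\gamma\omega\alpha(2-\alpha)\in[1-\gamma,1]$. From (4),
$$
v^{\rm lin}(\hat\alpha)-v^{\rm lin}(\alpha)=\frac{\hat a\gamma\omega}{D_1}(\alpha-\hat\alpha)^2,
\qquad
v^{\rm loss}(\hat\alpha)-v^{\rm lin}(\hat\alpha)=\frac{\hat a\gamma^2\omega^2\hat\alpha^2}{D_1D_{\hat\alpha}}(1-\hat\alpha)^2 .
$$
By Assumption 1 and Proposition 2.1, the quantities $\gamma$, $\omega$, $\hat a$ and $\hat\alpha$ are w.h.p. bounded away from zero.

The first identity and (25) give the inequality in (i). Evaluating it at the minimizing ratio gives the rest of (i), and evaluating it at $\alpha=0$ gives (ii). The second identity gives the inequality in (iii).

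Finally, the derivative of $v^{\rm loss}$ has the sign of
$$
(1-\gamma)(\hat\alpha-\alpha)-\gamma\omega(1-\hat\alpha)\alpha^2 .
$$
This expression is strictly decreasing on $[0,1]$ and vanishes at $\tilde\alpha$. So $\tilde\alpha$ maximizes $v^{\rm loss}$, and (25) gives the equality in (iii). ∎

### A.5. Proof of Proposition 4.1

In this proof, $C$ depends only on $\gamma_0$. We have $G(u)=u^2/2+u^4/4$ and $R(b)=\|b\|^2/2+3\|b\|^4/4$. Let $T=X^\top Y/n$, so that $\|T\|^2\simeq\gamma_0$, and let $A=\hat\beta^\top T=\langle\eta y\rangle$.

The score equation gives $A=\langle\eta^2\rangle+\langle\eta^4\rangle$. By Hölder's inequality, $A\le A^{1/4}\langle|y|^{4/3}\rangle^{3/4}$. Since $\mathbb E|y|^{4/3}=\epsilon^{1/3}$, we obtain
$$
A\le\epsilon^{1/3}+o_P(1),\qquad -\hat L(\hat\beta)=\tfrac34A-\tfrac14\langle\eta^2\rangle .
\tag{26}
$$

Let $P$ be the projection onto the orthogonal complement of $Y$. Given $Y\ne0$, the matrix $PX$ is independent of $T$. We may therefore write
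$$
XT=\frac{n\|T\|^2}{\|Y\|^2}\,Y+\|T\|\,PW,
$$
with $W\sim N(0,I_n)$ independent of $(Y,T)$. It follows that
$$
\langle(x^\top T)^2\rangle\simeq\gamma_0^2+\gamma_0,\qquad
\langle(x^\top T)^4\rangle\simeq\gamma_0^4/\epsilon+6\gamma_0^3+3\gamma_0^2 .
$$
Evaluating $\hat L$ at $\epsilon^{1/3}T/\gamma_0$ shows that, w.h.p., $-\hat L(\hat\beta)\ge\frac34\epsilon^{1/3}-C\epsilon^{2/3}$. Comparison with (26) gives, w.h.p.,
$$
A\ge\epsilon^{1/3}-C\epsilon^{2/3},\qquad \|\hat\beta\|^2\le C\langle\eta^2\rangle\le C\epsilon^{2/3}.
$$

The estimator $\breve\beta$ solves $(1+3\|\breve\beta\|^2)\breve\beta=T-\overline X\,\overline Y$, and $\overline X\,\overline Y\simeq0$. Hence $\|\breve\beta\|\le1$ w.h.p., and $\hat\beta^\top\breve\beta\ge A/4-o_P(1)$. For small $\epsilon$, w.h.p.,
$$
\frac d{d\alpha}R(\dot\beta_\alpha)\Big|_{\alpha=0}
=(1+3\|\hat\beta\|^2)\big(\hat\beta^\top\breve\beta-\|\hat\beta\|^2\big)\ge\epsilon^{1/3}/5 .
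$$
Convexity of $R$ gives the first claim.

For the second claim, note that $\|\hat\beta\|\le\|\hat\Sigma_X^{-1}\|\,\|T\|$ and $\|\breve\beta\|\le\|T-\overline X\,\overline Y\|$. For Gaussian $X$ with $\gamma_0<1$, every fixed moment of $\|\hat\Sigma_X^{-1}\|$ is bounded for large $n$, by the lower tail bound for the smallest singular value in [7]. Thus the errors are integrable and the derivative above is uniformly integrable. Its expectation is therefore positive for large $n$, and convexity again gives the claim. ∎
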